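# The Multivariate Normal Integral as a Signed Sum of Weakly Correlated Normal Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owen's reciprocity relation and a bisection formula used by Komelj bring the correlation coefficient of the bivariate normal integral down to at most $\sqrt2/2$ and $1/2$ in absolute value. We ask how far exact reductions of this kind can go in any dimension, and how many terms they need. Every nonsingular $d$-variate normal integral is shown to be a sum, with coefficients $\pm1$, of $O(\varepsilon^{1-d})$ $d$-variate normal integrals whose correlation coefficients are at most $\varepsilon$ in absolute value. The construction is explicit, and the implied constant depends only on $d$. As $\varepsilon\to0$, this order is optimal for every correlation matrix that does not split into independent blocks. It remains optimal if arbitrary real coefficients are allowed and the identity is required along only one ray of upper limits, provided that the ray avoids finitely many hyperplanes. For Owen's $T$ function along a ray, with univariate integrals not counted, the least number of terms is found exactly.

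*Keywords:* multivariate normal integral, Owen's $T$ function, argument reduction, tetrachoric series, permutohedron.

## 1. Introduction

Denote by $\varphi$ and $\Phi$ the standard normal density and distribution function. Correlation matrices are always assumed positive definite. For such a matrix $R$ of order $d$ and $X\sim N(0,R)$, put
$$\Phi_R(x)=\Pr(X_1\le x_1,\dots,X_d\le x_d).$$
For $d=2$ and correlation coefficient $\varrho$ we write $\Phi^2_\varrho(x,y)$. Owen's (1956) function is
$$T(h,r)=\frac1{2\pi}\int_0^r\frac{e^{-h^2(1+u^2)/2}}{1+u^2}\,du=\Phi^2_\varrho(h,0)-\tfrac12\Phi(h),\qquad \varrho=\frac r{\sqrt{1+r^2}}.$$

The tetrachoric series and related expansions converge fastest when the correlations are small, so a computation often begins with an identity that makes them smaller. Owen's relation between $T(h,r)$ and $T(rh,1/r)$ achieves $|\varrho|\le\sqrt2/2$. Komelj (2023), who expands $T$ as a modification of Euler's arctangent series, uses it to accelerate both his series and the tetrachoric series. In his Subsection 6.2 he also derives
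$$\Phi^2_\varrho(x,y)=\Phi^2_{\varrho^*}(z,y)+\Phi^2_{\varrho^*}(-z,x),\qquad \varrho^*=-\sqrt{\tfrac{1-\varrho}2},\quad z=\tfrac{x-y}{\sqrt{2(1-\varrho)}}.$$
Together with its counterpart for negative $\varrho$, this lowers the bound to $1/2$ at the price of two integrals. He notes that both transformations preserve the quantity $q=\frac12x^{\mathsf T}R^{-1}x$.

These steps suggest a question. Call a correlation matrix *$\varepsilon$-correlated* if its off-diagonal entries are at most $\varepsilon$ in absolute value. *Can every normal integral be written exactly as a linear combination of $\varepsilon$-correlated ones, and how many are needed?* For the arctangent a single term with a large coefficient suffices, since $\arctan r=n\arctan(\tan(\frac1n\arctan r))$. One might hope for equally short formulas here.

The closest earlier results in higher dimensions control the pattern of the correlations. Abrahamson (1964), for centred integrals with $d=4$, and Miwa, Hayter and Kuriki (2003), in general, reduce to tridiagonal correlation matrices. Fitisone and Zhou (2023) give signed decompositions of any simplicial cone into cones for which the Aomoto–Ribando solid angle series converges. None of these reductions makes the correlations smaller than a prescribed number. Their size matters, because Kendall's (1941) multivariate tetrachoric series can diverge when they are large (Harris and Soms 1980). We know of no earlier lower bound for the length of a reduction to small correlations.

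We show that the answer has order $\varepsilon^{1-d}$. Theorem 6 constructs an identity of that length, uniformly in $R$ and valid for all $x$. Theorem 7 gives the matching lower bound as $\varepsilon\to0$, for every $R$ that does not split into independent blocks and every $x$ outside finitely many hyperplanes. It assumes the identity only along the ray $tx$, so it also covers formulas that, like Owen's, choose their correlations according to the direction of $x$. Its proof takes the invariant $q$ for all marginal distributions at once. These numbers define a signed polytope of dimension at most $d-1$, and an identity forces small polytopes to cover a fixed set of positive volume.

Section 2 recalls the background, and Section 3 contains five lemmas. Section 4 proves the two bounds, an exact count for $T$, and the optimal replacement $\sin\frac\pi8\approx0.383$ for the bound $1/2$. Section 5 describes the recursion and its effect on the tetrachoric series.

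## 2. Background results

Let $[d]=\{1,\dots,d\}$. Given $(R,x)$ of any order, a set $I$ of indices and $i\notin I$, define
$$z_{i|I}=\frac{x_i-R_{iI}R_{II}^{-1}x_I}{\sqrt{1-R_{iI}R_{II}^{-1}R_{Ii}}},\qquad q_I=\tfrac12x_I^{\mathsf T}R_{II}^{-1}x_I,\qquad \omega_I=\Pr(X_{I^c}\le0\mid X_I=0).$$
Here $z_{i|\emptyset}=x_i$, $q_\emptyset=0$, and $\omega_I=1$ if $I^c$ is empty. Completing the square gives
$$q_{I\cup\{i\}}-q_I=\tfrac12z_{i|I}^2.\tag{1}$$
For a sequence $\sigma=(i_1,\dots,i_k)$ of distinct indices, let $z^\sigma\in\mathbb R^k$ have the components $z^\sigma_l=z_{i_l|\{i_1,\dots,i_{l-1}\}}$.

Define iterated integrals by $J_\emptyset=1$ and
$$J_{(z_1,\dots,z_k)}(t)=\int_0^tz_1\varphi(z_1s)\,J_{(z_2,\dots,z_k)}(s)\,ds.$$
They are entire in $t$ and odd in each $z_l$. Differentiation shows that
$$J_{(a)}=\Phi(at)-\tfrac12,\qquad J_{(h,rh)}=\tfrac{\arctan r}{2\pi}-T(th,r),\qquad J_{(a,b)}+J_{(b,a)}=J_{(a)}J_{(b)}.\tag{2}$$
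The last equation is Owen's reciprocity relation.

The derivative of $\Phi_R(tx)$ with respect to $t$ is $\sum_ix_i\varphi(tx_i)\Phi_{R^{(i)}}(tx^{(i)})$, where $R^{(i)}$ is the partial correlation matrix given $X_i$ and $x^{(i)}_j=z_{j|\{i\}}$ (compare Nazaroglu 2018, Proposition 3.6). Integration and induction on the order give
$$\Phi_R(tx)=\sum_I\omega_I\sum_{\sigma\text{ an ordering of }I}J_{z^\sigma}(t),\tag{3}$$
where $I$ runs over all sets of indices, including the empty one.

We also need the following consequence of an argument of Kudô (1963). If $R$ is $\frac1{2d}$-correlated, then, whatever its order,
$$\sum_{|I|=d}\omega_I\le12^{d/2}.\tag{4}$$
Indeed, consider the event that $R_{II}^{-1}X_I>0$ and $X_{I^c}-R_{I^cI}R_{II}^{-1}X_I\le0$. On it, the unique minimizer of $\frac12\lambda^{\mathsf T}R\lambda-\lambda^{\mathsf T}X$ over $\lambda\ge0$ has support $I$, so these events are disjoint. The two conditions are independent, and the second has probability $\omega_I$. The eigenvalues of $R_{II}$ lie in $[\frac12,\frac32]$, so the density of $R_{II}^{-1}X_I$ at $y$ is at least $(4\pi)^{-d/2}e^{-3|y|^2/4}$. The first condition therefore has probability at least $12^{-d/2}$, which proves (4).

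## 3. Auxiliary results

The first two lemmas serve the construction. For a matrix $A$ with independent rows, let $[A]$ be the indicator of $\{u:Au\ge0\}$. Let $A_I$ consist of the rows indexed by $I$, with $[A_\emptyset]=1$. Identities between these indicators are meant almost everywhere. For positive definite $G$, let $\kappa(G)$ be the ratio of its largest and smallest eigenvalues.

In the next lemma, (5) is the sign identity behind Langlands's combinatorial lemma (see Arthur 1981, Section 2, and compare Nazaroglu 2018, Lemma 3.10). The estimate (6) is Wielandt's inequality.

**Lemma 1.** *Let $A$ and $B$ be square matrices of order $k$ such that $G=A^{\mathsf T}B$ is symmetric and positive definite. Then*
$$\sum_{I\subseteq[k]}(-1)^{|I|}[A_I][B_{I^c}]=0.\tag{5}$$
*If $a$ and $b$ lie in the row spaces of $A_I$ and $B_{I^c}$ respectively, then*
$$|a\cdot b|\le\frac{\kappa(G)-1}{\kappa(G)+1}\,|a|\,|b|.\tag{6}$$

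*Proof.* For $u\ne0$ we have $\sum_i(Au)_i(Bu)_i=u^{\mathsf T}Gu>0$, so $(Au)_i(Bu)_i>0$ for some $i$. Hence $\prod_i([B_{\{i\}}]-[A_{\{i\}}])=0$, which expands to (5).

Since $G=B^{\mathsf T}A$, we have $AG^{-1}B^{\mathsf T}=\mathrm{Id}$ and thus $a^{\mathsf T}G^{-1}b=0$. Consequently $a\cdot b=a^{\mathsf T}(\mathrm{Id}-cG^{-1})b$ for every $c$. Taking $1/c$ to be the mean of the extreme eigenvalues of $G^{-1}$ gives (6). ∎

To remove the dependence on conditioning, we combine three known devices: the decomposition along a line of Brion and Vergne (1997), Bang's (1951) choice of signs, and a determinant estimate of Guggenheimer, Edelman and Johnson (1995).

**Lemma 2.** *If $A$ is invertible of order $d\ge2$, then $[A]$ is a signed sum of $d!$ indicators $[A']$, with $A'$ invertible and $\kappa(A'A'^{\mathsf T})\le4(d!)^2$.*

*Proof.* We first show that the indicator of a $k$-dimensional simplicial cone $C$ is, within its span, a signed sum of $k!$ indicators of simplicial cones whose unit generators have determinant at least $1/k!$ in absolute value. This is clear for $k=1$.

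Let $C$ have generators $v_i$, opposite facets $F_i$ and unit facet normals $n_i$. Choose signs that maximize the length of $w=\sum\pm n_i$. Changing one sign cannot increase the length, so $|w\cdot n_i|\ge1$ for all $i$. As $|w|\le k$, the vector $w/|w|$ has distance at least $1/k$ from the span of each facet.

Write $w=\sum\alpha_iv_i$. All $\alpha_i$ are nonzero, and after replacing $w$ by $-w$ if necessary, one is positive. For generic $u$, the ray $u-sw$, $s\ge0$, eventually stays outside $C$. It can leave $C$ only through facets with $\alpha_i>0$ and enter only through facets with $\alpha_i<0$. Counting crossings gives
$$\mathbf 1_C=\sum_i\operatorname{sgn}(\alpha_i)\,\mathbf 1_{F_i+\mathbb R_+w}.$$
Applying the induction hypothesis to each $F_i$ proves the assertion.

Now take $C=\{u:Au\ge0\}$. Let the columns of $W$ be the unit generators of one resulting cone, and put $A'=W^{-1}$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $W^{\mathsf T}W$ have sum $d$. The inequality of arithmetic and geometric means, applied to $\lambda_1/2,\lambda_1/2,\lambda_2,\dots,\lambda_{d-1}$, gives $(\lambda_1/\lambda_d)(\det W)^2\le4$. ∎

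The remaining lemmas serve the lower bounds. The first is a case of the independence criterion for iterated integrals of Deneufchâtel, Duchamp, Hoang Ngoc Minh and Solomon (2011). We include a short proof.

**Lemma 3.** *The functions $J_z$, for $z\in(0,\infty)^k$ and $k\ge0$, are linearly independent. Consequently, for every $F:\mathbb R^d\to\mathbb R$ that is odd in each variable, there is a linear functional $\Lambda_F$ on their span such that $\Lambda_FJ_z=F(z)$ for all $z\in\mathbb R^d$, and $\Lambda_FJ_z=0$ if $z$ has any other length.*

*Proof.* We allow coefficients that are finite sums of functions $P(t)e^{-bt^2}$, with $P$ a polynomial and $b$ real. Suppose there is a nontrivial relation $\sum f_zJ_z=0$. Choose one whose greatest length $k$ is minimal, and which then has the fewest sequences of length $k$. Clearly $k\ge1$. Fix such a sequence $z^*$ with $f_{z^*}\ne0$.

Multiplying the relation by $e^{bt^2}$ or differentiating it introduces no new sequence of length at least $k$, and applies the same operation to $f_{z^*}$. Differentiation is injective on the functions $P(t)e^{-bt^2}$ with $b\neq0$. These operations can therefore remove all summands of $f_{z^*}$ but one, and reduce the last to a nonzero constant. So we may assume $f_{z^*}=1$.

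By minimality, one more differentiation gives the trivial relation. Thus $f_z$ is constant whenever $z$ has length $k$, and for $y=(z_2^*,\dots,z_k^*)$,
$$f_y'(t)+\sum_{a>0}f_{(a,y)}\,a\varphi(at)=0.$$
The derivative of $P(t)e^{-a^2t^2/2}$ is either zero or has a polynomial factor of positive degree. Hence every $f_{(a,y)}$ vanishes, contradicting $f_{z^*}=1$. The second assertion follows because $J_z$ is odd in each component of $z$. ∎

Let $d\ge2$. Write $p(I)=\sum_{i\in I}p_i$ and $H_q=\{p\in\mathbb R^d:p([d])=q\}$. Volume in $H_q$ is measured by $dp_1\cdots dp_{d-1}$, and distances by the maximum norm. For a permutation $\sigma$ of $[d]$, put $\sigma[k]=\{\sigma(1),\dots,\sigma(k)\}$ and
$$K_\sigma=\{p\in H_0:\ p(\sigma[k])\le0\text{ for }1\le k<d\}.$$
This cone is generated by the vectors $e_{\sigma(k+1)}-e_{\sigma(k)}$. Given $\eta>0$, let $\tau_{ij}f(p)=f(p-\eta(e_i-e_j))$, and define
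$$\Delta=\prod_{i<j}(1-\tau_{ij}),\qquad g_\sigma=\Delta\mathbf 1_{K_\sigma}.$$

**Lemma 4.** *Each $g_\sigma$ is integer valued, is bounded in absolute value by $2^{\binom d2}$, and vanishes unless $p\in H_0$ and $\|p\|_\infty\le d\eta$. No nontrivial linear combination of the $g_\sigma$ with $\sigma(1)=1$ vanishes almost everywhere on $H_0$.*

*Proof.* The $d-1$ factors of $\Delta$ parallel to the generators turn $\mathbf 1_{K_\sigma}$ into plus or minus the indicator of a half-open parallelepiped. After the other factors are applied, the support lies in $\sum_{i<j}[0,\eta](e_i-e_j)$. This and the expansion of $\Delta$ give the first assertion. Moreover,
$$\int_{H_0}g_\sigma(p)e^{\xi\cdot p}\,dp=\prod_{i<j}\bigl(1-e^{\eta(\xi_i-\xi_j)}\bigr)\prod_{k=1}^{d-1}\frac1{\xi_{\sigma(k)}-\xi_{\sigma(k+1)}}.$$
This holds directly if $\xi_{\sigma(1)}>\dots>\xi_{\sigma(d)}$. Since the left side is entire, it holds whenever the $\xi_i$ are distinct.

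A relation among the $g_\sigma$ with $\sigma(1)=1$ therefore gives the same relation among the rational factors. Multiplying it by $\xi_1-\xi_j$ and setting $\xi_1=\xi_j$ retains exactly the terms with $\sigma(2)=j$. It leaves a relation of the same form in $d-1$ variables. By induction, all coefficients vanish. ∎

Now let $(q_I)_{I\subseteq[d]}$ be any real numbers with $q_\emptyset=0$ and $q_{[d]}=q$. Define points $v_\sigma\in H_q$ by
$$(v_\sigma)_{\sigma(k)}=q_{\sigma[k]}-q_{\sigma[k-1]}.$$
For submodular $(q_I)$ they are the vertices of a generalized permutohedron (Postnikov 2009), and the function $w$ below is its indicator by the Brianchon–Gram formula. In general $w$ is the signed analogue, a truncation function of the kind used by Arthur (1981).

**Lemma 5.** *Let $Q$ be a closed box with edges parallel to the axes that contains all $v_\sigma$. Then $\sum_\sigma g_\sigma(p-v_\sigma)$ vanishes outside a union of $2^{\binom d2}$ translates of $Q\cap H_q$.*

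*Proof.* For $p\in H_q$, call $I$ admissible if $p(I)\le q_I$, and let $\chi_I(p)$ indicate this. Put
$$w(p)=\sum_{\emptyset=I_0\subsetneq I_1\subsetneq\dots\subsetneq I_{m+1}=[d]}(-1)^{d-1-m}\chi_{I_1}(p)\cdots\chi_{I_m}(p),$$
where $m\ge0$. The chains with $m=d-1$ contribute $\sum_\sigma\mathbf 1_{K_\sigma}(p-v_\sigma)$. In any shorter chain, some $I_{l+1}\setminus I_l$ contains two indices $i<j$, so its term is annihilated by $1-\tau_{ij}$. The sum in the lemma is therefore $\Delta w$, and it suffices to show that $w(p)=0$ for $p\notin Q$.

For such $p$ there is an index $i$ for which $p_i$ is either smaller than all the numbers $q_{I\cup\{i\}}-q_I$ with $i\notin I$, or larger than all of them.

In the first case, if $I\not\ni i$ is admissible, then $p(I\cup\{i\})<q_{I\cup\{i\}}$. Thus $I\cup\{i\}$ is admissible and differs from $[d]$. In a chain of admissible sets, let $I_l$ be the last member not containing $i$. Delete $I_l\cup\{i\}$ from the chain if it is present, and insert it otherwise. This is a sign-reversing involution, so $w(p)=0$.

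In the second case, if $I\ni i$ is admissible, then $p(I\setminus\{i\})<q_{I\setminus\{i\}}$, so $I\setminus\{i\}$ is admissible and nonempty. Take the first member $I_l$ containing $i$, and delete or insert $I_l\setminus\{i\}$. Again the terms cancel in pairs. ∎

## 4. Main results

**Theorem 6.** *Let $R$ be a correlation matrix of order $d\ge2$, and let $0<\varepsilon<1$. There are $\varepsilon$-correlated matrices $R_j=M_jRM_j^{\mathsf T}$ of order $d$ and signs $c_j=\pm1$ such that*
$$\Phi_R(x)=\sum_{j=1}^Nc_j\,\Phi_{R_j}(M_jx)\qquad(x\in\mathbb R^d),\tag{7}$$
*where*
$$N\le\min\left\{\frac{(2d-2)!}{(d-1)!}\Bigl(2+\frac{\log\kappa(R)}{4\varepsilon}\Bigr)^{d-1},\ \ d\,(2d-2)!\,\Bigl(2+\frac{\log(2\cdot d!)}{2\varepsilon}\Bigr)^{d-1}\right\}.\tag{8}$$

*Proof.* Fix $\kappa\ge1$. Put $n=\max\{1,\lceil(\log\kappa)/(4\varepsilon)\rceil\}$ and $N_k=k!\,\mathrm{Cat}_{k-1}(n+1)^{k-1}$, where $\mathrm{Cat}_m=\frac1{m+1}\binom{2m}m$. We prove the following claim by induction on $k$.

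*If $A$ has $k$ independent rows and $\kappa(AA^{\mathsf T})\le\kappa$, then $[A]$ is a signed sum of at most $N_k$ indicators $[A']$. The rows of each $A'$ are unit vectors that form a basis of the row space of $A$, and their pairwise inner products are at most $\varepsilon$ in absolute value.*

The case $k=1$ is trivial. Let $k\ge2$ and $S=AA^{\mathsf T}$. By polar decomposition, $A=S^{1/2}$ in suitable orthonormal coordinates of its row space. Define
$$A^{(m)}=S^{(-1)^m(1-m/n)/2}\qquad(m=0,\dots,n).$$
Then $A^{(0)}=A$ and $A^{(n)}=\mathrm{Id}$. The matrix $(A^{(m)})^{\mathsf T}A^{(m+1)}=S^{(-1)^m/(2n)}$ is positive definite, with condition number at most $e^{2\varepsilon}$. Lemma 1 gives
$$[A^{(m)}]=(-1)^{k-1}[A^{(m+1)}]+\sum_{\emptyset\ne I\subsetneq[k]}(-1)^{k-1-|I|}\,[A^{(m)}_I]\,[A^{(m+1)}_{I^c}].\tag{9}$$

The Gram matrix of each factor in the last sum is a principal submatrix of some $S^s$ with $|s|\le1$. Its condition number is thus at most $\kappa$, and the induction hypothesis applies to both factors. By (6), unit vectors from their two row spaces have inner product at most $\tanh\varepsilon<\varepsilon$ in absolute value. In particular these spaces are complementary, and multiplying the two decompositions gives terms of the required kind.

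Using (9) for $m=0,\dots,n-1$ and the Catalan recurrence, we obtain at most
$$1+n\sum_{i=1}^{k-1}\binom kiN_iN_{k-i}=1+n\,k!\,\mathrm{Cat}_{k-1}(n+1)^{k-2}\le N_k$$
terms. This proves the claim.

Apply it to $A=R^{1/2}$, either directly with $\kappa=\kappa(R)$, or after Lemma 2 with $\kappa=4(d!)^2$. Since $d!\,\mathrm{Cat}_{d-1}=(2d-2)!/(d-1)!$, we get $[A]=\sum_{j=1}^Nc_j[A_j]$ with $N$ as in (8). Evaluate this identity at $A^{-1}x-Z$, where $Z$ is a standard normal vector, and take expectations. The result is (7), with $R_j=A_jA_j^{\mathsf T}$ and $M_j=A_jA^{-1}$. ∎

All terms of (7) have the same value of $q$, as in the bivariate identities.

Call $R$ *irreducible* if the graph that joins $i$ and $j$ when $R_{ij}\ne0$ is connected. If $R$ has $b$ independent blocks, treating them separately gives $O(\varepsilon^{b-d})$ terms. Irreducibility is therefore necessary in the next theorem. Some directions must also be excluded, as the known formula $\Phi^2_{-\sqrt2/2}(h,0)=\frac12\Phi(h)^2$ shows.

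**Theorem 7.** *Let $R$ be irreducible of order $d\ge2$. For every $x$ outside a finite union of hyperplanes through the origin, there are $\gamma,\varepsilon_0>0$, depending only on $R$ and $x$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and suppose that*
$$\Phi_R(tx)=\sum_{j=1}^Nc_j\,\Phi_{R_j}(ty_j)\tag{10}$$
*for all $t$ in a nonempty open interval, where $c_j\in\mathbb R$, the $R_j$ are $\varepsilon$-correlated of arbitrary orders $d_j$, and $y_j\in\mathbb R^{d_j}$. Then*
$$\sum_{j=1}^N\binom{d_j}d\ge\gamma\,\varepsilon^{1-d}\qquad\text{and}\qquad\sum_{j=1}^N|c_j|\ge\gamma\,\varepsilon^{1-d}.$$
*In particular, $N\ge\gamma\varepsilon^{1-d}$ if all $d_j\le d$.*

*Proof.* Number the variables so that each $X_i$ with $i\ge2$ is correlated with an earlier one. The $z_{i|I}$ are finitely many nonzero linear forms in $x$. Exclude the hyperplanes on which one of them vanishes. Exclude also those on which two of them have equal absolute values without being equal up to sign as forms.

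For $z\in\mathbb R^d$ and a permutation $\pi$, put $u_\pi(z)=\frac12\sum_kz_k^2e_{\pi(k)}$. By (1), $u_\sigma(z^\sigma)$ is the point $v_\sigma$ associated with the numbers $q_I$ of Section 2. Write $z^*=z^{\mathrm{id}}$, $v=v_{\mathrm{id}}$, $q=q_{[d]}$ and $\nu=\min_iv_i>0$.

Choose $\eta>0$ so that $4d\eta<\nu$ and every point $u_\pi(z^\sigma)$ other than $v$ has distance greater than $2d\eta$ from $v$. For $p$ in
$$U=\{p\in H_q:\|p-v\|_\infty\le d\eta\},$$
define
$$F_p(z)=\operatorname{sgn}(z_1\cdots z_d)\sum_\pi g_\pi\bigl(p-u_\pi(z)\bigr),$$
with $\operatorname{sgn}0=0$. This function is odd in each variable. For any $(R',y)$ of order $d$, set $D(p;R',y)=\sum_\sigma F_p(z^\sigma(R',y))$. By analyticity, (10) holds for all $t$. Applying $\Lambda_{F_p}$ to it and using (3) gives
$$D(p;R,x)=\sum_jc_j\sum_{|I|=d}\omega_I(R_j)\,D\bigl(p;(R_j)_{II},(y_j)_I\bigr)\qquad(p\in U).\tag{11}$$

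*The left side is nonzero on a set of positive volume.* By Lemma 4 and the choice of $\eta$, only pairs $(\sigma,\pi)$ with $u_\pi(z^\sigma)=v$ contribute. For such a pair, the choice of $x$ implies that $z^\sigma_k=\pm z^*_{\pi(k)}$ as linear forms, for every $k$.

We have $x=Lz^*$, where $R=LL^{\mathsf T}$ is the Cholesky factorization. The form $x_{\sigma(k)}$ is a combination of $z^\sigma_1,\dots,z^\sigma_k$, hence of $z^*_{\pi(1)},\dots,z^*_{\pi(k)}$. Since the diagonal of $L$ is positive, $\sigma(k)\in\pi[k]$ for every $k$, and so $\sigma=\pi$.

The case $k=1$ also shows that row $\sigma(1)$ of $L$ has no nonzero entry off the diagonal. Thus $X_{\sigma(1)}$ is uncorrelated with all earlier variables, which forces $\sigma(1)=1$. Consequently, on $U$,
$$D(p;R,x)=\sum_{\sigma\in\mathcal S}\pm g_\sigma(p-v),$$
where $\mathcal S$ contains the identity and all its members fix $1$. By Lemma 4, this sum vanishes outside $U$, and its absolute value is at least $1$ on a set of some volume $\mu>0$. The number $\mu$ does not depend on $\varepsilon$.

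*Each function on the right has small support.* Let $R'$ be $\varepsilon$-correlated of order $d$, with $\varepsilon\le\frac1{2d}$, and suppose $D(\cdot\,;R',y)$ is not identically zero on $U$. In this step the $z_{i|I}$ and $q_I$ refer to $(R',y)$.

By Lemma 4, some $u_\pi(z^\sigma)$ lies in $H_q$ within distance $2d\eta$ of $v$. Hence $\frac12y^{\mathsf T}R'^{-1}y=q$, so all $|y_i|\le\sqrt{2q}$. Moreover, $|z^\sigma_k|\ge\sqrt\nu$ for this $\sigma$ and all $k$.

The pairs $(R',y)$ with $R'$ being $\frac1{2d}$-correlated and $\|y\|_\infty\le\sqrt{2q}$ form a compact convex set. On it $z_{i|I}$ is smooth, and it equals $y_i$ when $R'=\mathrm{Id}$. Therefore
$$|z_{i|I}-y_i|\le C\varepsilon\tag{12}$$
for all $i$ and $I\not\ni i$, with $C$ depending only on $d$ and $q$. Choose $\varepsilon_0\le\frac1{2d}$ with $2C\varepsilon_0<\sqrt\nu$. For $\varepsilon\le\varepsilon_0$, the sign of $z_{i|I}$ does not depend on $I$, so the sign of $z^\sigma_1\cdots z^\sigma_d$ is the same for all $\sigma$. Writing $\pi=\alpha\sigma$, we get
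$$D(p;R',y)=\pm\sum_\alpha\sum_\sigma g_{\alpha\sigma}\bigl(p-u_{\alpha\sigma}(z^\sigma)\bigr).$$

For each permutation $\alpha$, the inner sum is the sum in Lemma 5 for the numbers $I\mapsto q_{\alpha^{-1}(I)}$. By (1) and (12), the box can be taken with edges of length $O(\varepsilon)$. Hence $D(\cdot\,;R',y)$ vanishes on $U$ outside a set of volume at most $C_1\varepsilon^{d-1}$, where $C_1$ depends only on $d$ and $q$. Its absolute value is at most $C_2=(d!)^22^{\binom d2}$.

*Comparison.* The supports of the functions on the right of (11) must cover the support of the left side. Thus
$$\mu\le C_1\varepsilon^{d-1}\sum_j\binom{d_j}d.$$
Integrating absolute values in (11) and using (4) gives
$$\mu\le12^{d/2}C_1C_2\,\varepsilon^{d-1}\sum_j|c_j|.$$
Both assertions follow. ∎

A product of normal integrals is a normal integral with a block diagonal matrix, and a constant is a multiple of $\Phi(0)$. So (10) includes every polynomial in $\varepsilon$-correlated integrals, written in expanded form.

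For Owen's function the count can be made exact. For functions of $t$, write $f\equiv g$ if $f-g$ is a real polynomial in finitely many functions $\Phi(at)$.

**Theorem 8.** *Let $h\ne0$, $r\in\mathbb R$ and $0<\varepsilon<1$. The least $N$ for which*
$$T(th,r)\equiv\sum_{j=1}^Nc_j\,\Phi^2_{\varrho_j}(tx_j,ty_j),\qquad|\varrho_j|\le\varepsilon,$$
*holds with real $c_j,x_j,y_j$ is*
$$N=\left\lceil\frac{\operatorname{dist}(\arctan r,\frac\pi4\mathbb Z)}{\arcsin\varepsilon}\right\rceil.$$

*Proof.* Put $s=|h|\sqrt{1+r^2}$, $\alpha=\arctan r$, $\delta=\arcsin\varepsilon$ and $f(\beta)=J_{(s\cos\beta,\,s\sin\beta)}$. By (2), $T(th,r)\equiv-f(\alpha)$, and $f(\beta)\equiv0$ for $\beta\in\frac\pi4\mathbb Z$.

Let $|\theta|<\frac\pi2$. For the correlation $\sin\theta$ and the limits $s\cos\beta$ and $s\sin(\beta+\theta)$, we find $z_{2|\{1\}}=s\sin\beta$ and $z_{1|\{2\}}=s\cos(\beta+\theta)$. Equations (2) and (3) give
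$$\Phi^2_{\sin\theta}\bigl(ts\cos\beta,\ ts\sin(\beta+\theta)\bigr)\equiv f(\beta)-f(\beta+\theta).\tag{13}$$
Going from $\alpha$ to the nearest multiple of $\frac\pi4$ in steps of length at most $\delta$ gives a representation of the stated length.

For the converse, extend any function $\psi$ on $(0,\frac\pi4)$ to an odd function of period $\frac\pi2$ that vanishes on $\frac\pi4\mathbb Z$. Put $F(s\cos\beta,s\sin\beta)=\psi(\beta)$, and $F=0$ off this circle. Then $F$ is odd in each variable and $F(a,b)=-F(b,a)$. By (3), $\Lambda_F$ annihilates all polynomials in univariate integrals, and all bivariate integrals with $2q\ne s^2$. Each remaining term has the form (13) with $|\theta_j|\le\delta$, and $\Lambda_F$ maps it to $\psi(\beta_j)-\psi(\beta_j+\theta_j)$.

Associate with such a term the closed interval between $\beta_j$ and $\beta_j+\theta_j$. Fold the real line onto $[0,\frac\pi4]$ by $\beta\mapsto\bar\beta=\operatorname{dist}(\beta,\frac\pi2\mathbb Z)$. If $N\delta<\operatorname{dist}(\alpha,\frac\pi4\mathbb Z)$, the folded intervals miss some $b\in(0,\bar\alpha)$ and some $b'\in(\bar\alpha,\frac\pi4)$. The extension of $\psi=\mathbf 1_{(b,b')}$ is then constant on each interval. So $\Lambda_F$ annihilates the right side, whereas it maps the left side to $-\psi(\alpha)=\pm1$. This is a contradiction. ∎

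**Corollary 1.** *Modulo polynomials in univariate integrals, every $\Phi^2_\varrho(tx,ty)$ with $|\varrho|<1$ is a linear combination of at most two integrals $\Phi^2_{\varrho_j}(tx_j,ty_j)$ with $|\varrho_j|\le\sin\frac\pi8$. No smaller constant has this property.*

*Proof.* The case $x=y=0$ is trivial. Otherwise each of the two terms on the right of (13) needs at most one step of length at most $\frac\pi8$.

For optimality, let $0<\delta<\frac\pi8$ and choose distinct $\alpha_1,\alpha_2\in(\delta,\frac\pi4-\delta)$. Take the integral (13) with $s=1$, $\beta=\alpha_1$ and $\theta=-\alpha_1-\alpha_2$. Its image under $\Lambda_F$ is $\psi(\alpha_1)+\psi(\alpha_2)$. Suppose two terms with $|\varrho_j|\le\sin\delta$ suffice.

The choice $\psi=1$ on $(0,\frac\pi4)$ shows that one of their intervals meets $\frac\pi4\mathbb Z$. Neither $\alpha_i$ is a folded endpoint of that interval. The choices $\psi=\mathbf 1_{\{\alpha_i\}}$ then show that the other interval has the folded endpoints $\alpha_1$ and $\alpha_2$, so it avoids $\frac\pi4\mathbb Z$. Now $\psi=\mathbf 1_{\{\alpha_1,\alpha_2\}}$ gives $2=0$. ∎

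## 5. Recursion and speed of convergence

Equation (9) is a recursion on the dimension. At each level it passes through the covariance matrices
$$S,\quad S^{-(1-1/n)},\quad S^{1-2/n},\quad\dots,\quad\mathrm{Id}.$$
One eigendecomposition supplies all of them. Every step is almost an inversion, and it splits off $2^k-2$ products of two nearly independent factors of lower dimension. If $R$ is nearly singular, Lemma 2 is applied once beforehand. The matrices $M_j$ and $R_j$ do not depend on $x$.

For a correlation matrix $\mathrm{Id}+E$, the term of degree $k$ in the tetrachoric series is the coefficient of $s^k$ in the Taylor expansion of $\Phi_{\mathrm{Id}+sE}(x)$ at $s=0$.

**Corollary 2.** *Let $d\ge2$ and $0<\lambda<1$. Apply Theorem 6 with $\varepsilon=\lambda/(2d-2)$ and expand each term of (7) into its tetrachoric series. The resulting series converges to $\Phi_R(x)$ for every $R$ and $x$. Its terms of degree $k$ have total absolute value at most $C_d\lambda^{k+1-d}$, where $C_d$ depends only on $d$.*

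*Proof.* If $\mathrm{Id}+E$ is $\varepsilon$-correlated, the spectral norm of $E$ is at most $\lambda/2$. For complex $|s|\le1/\lambda$, the eigenvalues $w_i$ of $\mathrm{Id}+sE$ therefore satisfy $|w_i-1|\le\frac12$, and so $|\arg w_i|\le\frac\pi6$. The normal density continues analytically to a neighbourhood of this disc. On the disc, the integral of its absolute value is
$$\prod_i\bigl(|w_i|/\operatorname{Re}w_i\bigr)^{1/2}\le(4/3)^{d/4}.$$
Cauchy's estimate bounds the term of degree $k$ by $(4/3)^{d/4}\lambda^k$. Multiplying by the second bound in (8) completes the proof. ∎

If each integral in (10) is evaluated with absolute error at most $\delta$, the worst possible error of the sum is $\delta\sum|c_j|$. Under the assumptions of Theorem 7, this amplification is at least of order $\varepsilon^{1-d}$, even if auxiliary integrals of arbitrarily high dimension are admitted. For fixed irreducible $R$, the identity (7) thus has the optimal order in both length and error amplification.

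## 6. Conclusion

The bivariate reductions of Owen and Komelj extend to every dimension and every positive bound $\varepsilon$ on the correlations. For an irreducible matrix of order $d$, the shortest reduction to integrals of dimension at most $d$ has length of order exactly $\varepsilon^{1-d}$. This holds both for linear substitutions valid for all upper limits and for identities along a single generic ray. Large coefficients cannot improve the order, so the resemblance between Owen's function and the arctangent does not extend to short formulas of Machin's type.

No numerical tests are reported here, and the constants in (8) grow too quickly to suggest practical use beyond small $d$. Two questions remain open. One is the true dependence of the least length on $d$ for fixed $\varepsilon$. The other is whether $\varepsilon^{d-1}$ times the least length has a limit as $\varepsilon\to0$ for $d\ge3$, as it does for Owen's function by Theorem 8.
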